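# Solvability of the Second Boundary Value Problem for the Schrödinger Equation with a Special Gradient Term in Strictly Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Neumann and complex Robin problems for the Schrödinger equation with a gradient term $ia_1\cdot\nabla\psi$, where the real field $a_1$ may cross the boundary in both directions. The coefficients are smooth, and the domain is smooth, bounded and strictly convex. We show that solvability in $L_2$ is governed by the boundary flux, weighted by the cube root of the normal curvature and averaged along boundary geodesics. We prove a sufficient condition and a necessary condition in every dimension $n\ge2$. They coincide for plane domains, for balls, and for axially symmetric problems in three dimensions. In the plane, the Neumann problem is well posed from every initial time if and only if $\oint(a_1\cdot\nu)\kappa^{1/3}ds\ge0$ at all times. When the necessary condition fails, generic smooth data have no solution on any time interval. For $n=2,3$, the same two conditions apply to local solvability of the cubic Neumann problem in $W_2^2$.

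**Keywords:** Schrödinger equation, Special gradient term, Second boundary value problem, Whispering gallery waves

## Introduction

Optimal control problems for the Schrödinger equation with a special gradient term rest on the solvability of its initial boundary value problems. Salmanov (2025) compares the solutions of the first and second boundary value problems and derives a necessary optimality condition. His solvability theorem, based on Iskenderov et al. (2018), assumes that the coefficient $a_1$ of the gradient term vanishes on the boundary $\Gamma$. Without this assumption, the derivative of the mass of a Neumann solution contains the term $-\int_\Gamma(a_1\cdot\nu)|\psi|^2$, which the mass does not control. For curved boundaries, the $L_2$ existence results known to us require the boundary term to have a favourable sign. Dissipative boundary conditions of this kind are studied in Frolov (2025).

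For the Cauchy problem with non-self-adjoint first order terms, pointwise conditions can be replaced by conditions on integrals along rays (Mizohata, 1981; Doi, 1994). A boundary term is more singular. A wave of frequency $k$ gliding along a boundary of curvature $\kappa$ occupies a layer of thickness $(\kappa k^2)^{-1/3}$ (Babich & Buldyrev, 1991). Its squared trace therefore exceeds its mass by a factor of order $k^{2/3}$, which is the largest possible order (Tataru, 1998; Barnett et al., 2018). Galkowski (2019) locates the resonances of boundary damped problems in strictly convex domains, including the gliding region, when the boundary coefficient is elliptic there. That assumption excludes a flux that changes sign. Spectral properties of the Robin Laplacian with a complex parameter are studied in Bögli et al. (2022).

In this paper we find a condition of Mizohata type for the boundary problem, for smooth coefficients and smooth strictly convex domains. Arbitrarily strong inflow is allowed if outflow compensates it along the boundary geodesics with the weight $\kappa^{1/3}$, and exact balance is enough (Theorem 1). If the weighted flux has a negative average against a nonnegative smooth first integral of the geodesic flow, generic smooth data have no solution (Theorem 2). Together these give a necessary and sufficient condition for plane domains, for balls, and for axially symmetric three-dimensional problems (Theorem 3). Theorem 4 carries both results over to local solvability of the cubic equation.

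## Method

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded convex domain with $C^\infty$ boundary $\Gamma$ and exterior normal $\nu$. We assume throughout that $D$ is *strictly convex*, meaning that all principal curvatures of $\Gamma$ are positive. For $0\le t_0<T$ consider the problem

$$P\psi\equiv i\partial_t\psi+\Delta\psi+ia_1(x,t)\cdot\nabla\psi+v(x,t)\psi=f,\tag{1}$$

$$\psi(\cdot,t_0)=\varphi,\qquad(\partial_\nu\psi+\sigma\psi)|_\Gamma=0.\tag{2}$$

The real vector field $a_1$ and the complex potential $v$ are smooth on $\overline D\times[0,T]$. The complex function $\sigma$ is smooth on $\Gamma\times[0,T]$, and $\sigma=0$ gives the second boundary value problem. The conjugate operator and boundary condition are

$$P'\eta=-i\partial_t\eta+\Delta\eta-i\operatorname{div}(a_1\eta)+v\eta,\qquad\big(\partial_\nu\eta+(\sigma-ia_1\cdot\nu)\eta\big)|_\Gamma=0.\tag{3}$$

Put $\mathcal B[t_0,t_1]=C([t_0,t_1];W_2^2(D))\cap C^1([t_0,t_1];L_2(D))$.

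**Definition 1.** A *strong solution* on $[t_0,t_1]$ is a function in $\mathcal B[t_0,t_1]$ satisfying (1), (2). A *generalized solution* is a function $\psi\in C([t_0,t_1];L_2(D))$ such that

$$i\int_D\psi(t')\eta(t')\,dx-i\int_D\varphi\,\eta(t_0)\,dx=\int_{t_0}^{t'}\!\!\int_D(f\eta-\psi P'\eta)\,dx\,dt\tag{4}$$

for every $t'\in(t_0,t_1]$ and every $\eta\in\mathcal B[t_0,t']$ satisfying the boundary condition in (3).

We identify vectors and covectors on $\Gamma$. Let $\Sigma$ be the unit tangent bundle of $\Gamma$, $X$ the generator of the geodesic flow, and $d\mu$ the Liouville measure. A *first integral* is a real function $\lambda\in C^\infty(\Sigma)$ with $X\lambda=0$. Let $\kappa(y,\xi)$ be the normal curvature at $y\in\Gamma$ in the direction $\xi$. The flux and the weighted flux are

$$\beta=\tfrac12a_1\cdot\nu-\operatorname{Im}\sigma,\qquad\Phi(t,y,\xi)=\beta(y,t)\,\kappa(y,\xi)^{1/3}.\tag{5}$$

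After the substitution $t\mapsto T-t$, the conjugate problem has the form (1), (2) with flux $\beta(y,T-t)$.

We first reduce (2) to the Neumann condition. Choose a smooth $\vartheta(x,t)$ with $\vartheta=0$ and $\partial_\nu\vartheta=-\sigma$ on $\Gamma$, taking $\vartheta=0$ if $\sigma=0$. For $\psi=e^\vartheta u$ we have $P\psi=e^\vartheta(i\partial_t-H)u$, where

$$H=e^{-\vartheta}(-\Delta-ia_1\cdot\nabla-v)e^\vartheta-i\partial_t\vartheta .$$

The boundary condition becomes $u\in Y=\{u\in W_2^2(D):\partial_\nu u|_\Gamma=0\}$.

Near $\Gamma$ we use the coordinates $x=y-r\nu(y)$. We write $\partial=\partial_r$, and $\gamma$ for restriction to $r=0$. Let $(u,w)_t=\int_Du\bar w|e^\vartheta|^2dx$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L_2(\Gamma)$. For every $u\in W_2^2(D)$, Green's formula gives

$$\operatorname{Im}(Hu,u)_t=\operatorname{Im}\langle\gamma\partial u,\gamma u\rangle-\langle\beta\gamma u,\gamma u\rangle+(Wu,u)_t,\tag{6}$$

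where $W$ is a smooth real function.

We use the standard pseudodifferential and semiclassical calculi on $\Gamma$ (Hörmander, 1985; Zworski, 2012). The class $\Psi^j$ consists of families of operators of order $j$ and type $(1,0)$, bounded together with all their derivatives in the parameters $r,t$. An expression such as $r\Psi^1\partial$ stands for some operator of that form.

Fix a self-adjoint $F\in\Psi^2$, independent of $r,t$, with $F\ge1$ and principal symbol $2\kappa|\xi|^2$. Put $\Lambda=F^{1/2}$ and $|g|_s=\|\Lambda^sg\|_{L_2(\Gamma)}$. The cometric of the surface $r=\text{const}$ is $|\xi|^2+2r\kappa|\xi|^2+O(r^2)$. Hence $H=-\partial^2+p\,\partial+R(r)$, where $p$ is a smooth function and

$$R(r)=R_0+rF+r\Psi^1+r^2\Psi^2,\qquad R_0=R(0)=-\Delta_\Gamma+\Psi^1 .$$

For a small $\varepsilon>0$, choose a smooth function $\varrho(r)$ with $\varrho=r$ on $[0,\varepsilon]$, $0\le\varrho'\le1$, and $\varrho'=0$ for $r\ge2\varepsilon$. Replace $r$ by $\varrho(r)$ in $p$ and $R$. This extends $H$ from $r\le\varepsilon$ to $\Gamma\times[0,\infty)$, where

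$$H=R_0+L,\qquad L=-\partial^2+\varrho F+\Psi^0\partial+\varrho\Psi^1+\varrho^2\Psi^2.\tag{7}$$

We will often use that $1-\varrho'\in\varrho\Psi^0$.

## The Transformation Operator and the Sufficient Condition for Solvability

**Theorem 1.** Suppose that there is a real function $q\in C^\infty([0,T]\times\Sigma)$ such that

$$\Phi\ge Xq\quad\text{on }[0,T]\times\Sigma.\tag{8}$$

Then for all $t_0\in[0,T)$, $\varphi\in L_2(D)$ and $f\in L_1(t_0,T;L_2(D))$, problem (1), (2) has a unique generalized solution on $[t_0,T]$, and

$$\|\psi(t)\|_{L_2(D)}\le C\Big(\|\varphi\|_{L_2(D)}+\int_{t_0}^t\|f(s)\|_{L_2(D)}ds\Big).\tag{9}$$

If $f=0$ and $\varphi\in W_2^2(D)$ satisfies the boundary condition at $t_0$, the solution is strong.

The proof constructs a transformation that preserves the equation up to controlled errors and changes the flux by $-\kappa^{-1/3}Xq$. It is modelled on the classical Darboux transformation, which changes the boundary condition of a Sturm–Liouville operator. The spectral parameter is replaced by an operator $I$ that almost commutes with $H$. This operator is a counterpart of the adiabatic invariant of gliding rays (Lazutkin, 1973), and its form follows Lewis and Riesenfeld (1969).

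For an operator $b\in\Psi^j$ independent of $r$, put $\dot b=[R_0,b]\in\Psi^{j+1}$. By (7),

$$[H,b]=\dot b+\varrho\Psi^{j+1}+\Psi^{j-1}\partial.\tag{10}$$

Fix a positive invertible $m\in\Psi^0$, independent of $r,t$, with principal symbol $(2\kappa)^{-2/3}$. The principal symbol of $m^3F^2$ is $|\xi|^4$, which is constant along geodesics. Therefore

$$3\dot mF+2m\dot F\in\Psi^2.\tag{11}$$

With a large number $\Theta$, define

$$I=m(L+\Theta)+\alpha Q+\omega\varrho^2,\qquad Q=\varrho\partial+\tfrac12,\quad\alpha=-\tfrac12\dot m,\quad\omega=\tfrac14\dot\alpha.\tag{12}$$

Let $\mathcal S$ be the space of functions on $\Gamma\times[0,\infty)$ that are square integrable with all their derivatives, and let $\mathcal S_0=\{w\in\mathcal S:\gamma\partial w=0\}$. We use the norms

$$\|w\|_s^2=\int_0^\infty|w(r)|_s^2dr,\qquad\{w\}_s=\|\partial w\|_s+\|w\|_{s+1},$$

$$[w]_s=\|\partial^2w\|_s+\|\partial w\|_{s+2/3}+\|w\|_{s+4/3}+\|\varrho^{1/2}\partial w\|_{s+1}+\|\varrho w\|_{s+2}+|\gamma w|_{s+1}.$$

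Constants implied by $\lesssim$ are uniform in $t$ but may depend on $\varepsilon$ and $\Theta$.

**Lemma 1.** If $\varepsilon$ is sufficiently small and then $\Theta$ is sufficiently large, the map $I:\mathcal S_0\to\mathcal S$ has an inverse $G$. For $w,f\in\mathcal S$ and $|s|\le2$,

$$[w]_s\lesssim\|Iw\|_s+|\gamma\partial w|_{s+1/3},\tag{13}$$

$$\{Gf\}_s\le C\Theta^{-1/4}\|f\|_s,\tag{14}$$

where $C$ is independent of $\Theta$.

**Proof.** First consider $L_0=-\partial^2+\varrho F+\Theta$ with $\Theta\ge\varepsilon^{-2}$. Expansion in the eigenfunctions of $F$ leads to the uniquely solvable problems

$$-w''+k^2\varrho w+\Theta w=f,\qquad w'(0)=0,\qquad k\ge1.$$

In the norm of $L_2(0,\infty)$, and with an absolute constant,

$$k^{4/3}\|w\|^2\le C\big(\|w'\|^2+k^2\|\varrho^{1/2}w\|^2+\Theta\|w\|^2\big).$$

To see this, put $d=k^{-2/3}$. If $d>\varepsilon$, then $k^{4/3}\le\Theta$. If $d\le\varepsilon$, then $\varrho\ge d$ for $r\ge d$, while $\int_0^d|w|^2\le2\int_d^{2d}|w|^2+2d^2\|w'\|^2$.

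Multiplying the equation by $\bar w$ and integrating now gives

$$(k^{4/3}+\Theta)\|w\|+(k^{4/3}+\Theta)^{1/2}\|w'\|\le C\|f\|.$$

In particular, $k^2|w(0)|^2\le2k^2\|w\|\|w'\|\le C\|f\|^2$. Multiplying by $k^2\varrho\bar w$ gives

$$k^2\|\varrho^{1/2}w'\|^2+k^4\|\varrho w\|^2\le k^2\|\varrho w\|\|f\|+k^2\|w\|\|w'\|.$$

The equation then bounds $w''$. Hence, for all $s$ and with absolute constants,

$$[L_0^{-1}f]_s\le C\|f\|_s,\qquad\{L_0^{-1}f\}_s\le C\Theta^{-1/4}\|f\|_s.$$

By (7) and (12), $m^{-1}I=L_0+E$ with $E=\varrho\Psi^1\partial+\varrho^2\Psi^2+\Psi^0\partial+\Psi^1$. The Sobolev operator norms of these coefficients are bounded independently of $\varepsilon$ and $\Theta$. Conjugation by $\Lambda^s$ changes $E$ only by terms of the last two types. Since $\varrho\le2\varepsilon$, we obtain

$$\|EL_0^{-1}f\|_s\le(C\varepsilon^{1/2}+C_s\Theta^{-1/4})\|f\|_s,$$

with $C$ independent of $s$. Fix $\varepsilon$ so that $C\varepsilon^{1/2}\le1/4$. For large $\Theta$, a Neumann series gives the inverse for $|s|\le2$, the estimate (14), and (13) when $\gamma\partial w=0$.

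Next let $f\in\mathcal S$ and $w=Gf$, and suppose that $\|w\|_s<\infty$ for some $s\ge0$. The function $w$ also solves the problem with any larger parameter $\Theta'$ and right side $f+(\Theta'-\Theta)mw$. For large $\Theta'$ this problem is uniquely solvable with both indices $0$ and $s$, so $\|w\|_{s+4/3}<\infty$. Iteration gives all tangential derivatives, and the equation gives the normal ones. Thus $w\in\mathcal S_0$.

Finally, if $g=\gamma\partial w\ne0$, subtract $z=-\Lambda^{-2/3}e^{-r\Lambda^{2/3}}g$ from $w$. This function satisfies $\gamma\partial z=g$ and $\|Iz\|_s+[z]_s\lesssim|g|_{s+1/3}$. ∎

**Lemma 2.** For $f\in\mathcal S$ and $s=0,1$,

$$\{Gf\}_s\lesssim\|f\|_{s-1/3},\qquad\{G\varrho f\}_s\lesssim\|f\|_{s-1},\tag{15}$$

$$\{G\partial f\}_s\lesssim\|f\|_{s+1}+|\gamma f|_s,\qquad\{G\varrho^2\partial f\}_s\lesssim\|f\|_s.\tag{16}$$

**Proof.** Since $\{w\}_s\le[w]_{s-1/3}$, estimate (13) gives

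$$\{w\}_s\lesssim\|Iw\|_{s-1/3}+|\gamma\partial w|_s.\tag{17}$$

This contains the first estimate in (15). For the second, put $z=Gf$. Then $\{\varrho z\}_s\lesssim[z]_{s-1}\lesssim\|f\|_{s-1}$. The function $w=\varrho z-G\varrho f$ satisfies

$$Iw=[I,\varrho]z=(\Psi^0\partial+\Psi^0+\varrho\Psi^1)z,\qquad\gamma\partial w=\gamma z.$$

By (17), $\{w\}_s\lesssim[z]_{s-1}$ as well.

To prove (16), put $z(r)=\int_r^\infty e^{-(r'-r)\Lambda}m^{-1}f(r')\,dr'$. Then $\partial z=\Lambda z-m^{-1}f$, and so $Iz-\partial f=(\Psi^1\partial+\Psi^2)z$. Expansion in the eigenfunctions of $F$ and Young's inequality give, for every real $s$,

$$\{z\}_s+|\gamma z|_{s+1/2}+\|Iz-\partial f\|_{s-1}\lesssim\|f\|_s.$$

Applying (17) to $z-G\partial f$ proves the first estimate in (16). Since $\varrho^2z\in\mathcal S_0$, we also have

$$G\varrho^2\partial f=\varrho^2z-G\varrho^2(Iz-\partial f)-G[I,\varrho^2]z.$$

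Here $\|[I,\varrho^2]z\|_s\lesssim\{z\}_s$, so (15) proves the second estimate. ∎

For $u\in\mathcal S$ and $w=Gu$, the equation $Iw=u$ at $r=0$ reads

$$\gamma\partial^2w=-m^{-1}\gamma u+\big(\Theta-\tfrac14m^{-1}\dot m\big)\gamma w.\tag{18}$$

**Lemma 3.** For $u\in\mathcal S_0$ and $s=0,1$,

$$\{[H,G]u\}_s\lesssim\|u\|_s+|\gamma u|_{s-1}.\tag{19}$$

**Proof.** Let $\mathcal E$ be the class of operators

$$\Psi^{-1}\partial^3+\big(\Psi^0\partial^2+\Psi^1\partial+\Psi^1+\varrho\Psi^2\big)+\varrho\big(\Psi^1\partial^2+\varrho\Psi^2\partial+\varrho\Psi^3\big).$$

From (7) we obtain

$$\begin{aligned}
[H,L]&=[R_0,L]=\varrho\dot F+\Psi^1\partial+\varrho\Psi^2+\varrho^2\Psi^3,\\
[H,Q]&=-2\partial^2-\varrho F+\varrho\Psi^0\partial^2+\Psi^0\partial+\varrho\Psi^1+\varrho^2\Psi^2,\\
[H,\varrho^2]&=-4Q+\varrho^2\Psi^0\partial+\varrho\Psi^0.
\end{aligned}$$

Together with (10), these formulas give, modulo $\mathcal E$,

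$$\begin{aligned}
[H,m(L+\Theta)]&\equiv-\dot m\partial^2+\varrho(\dot mF+m\dot F),\\
[H,\alpha Q]&\equiv\dot\alpha Q-2\alpha\partial^2-\varrho\alpha F,\\
[H,\omega\varrho^2]&\equiv-4\omega Q.
\end{aligned}$$

By (12), the right sides add up to $\varrho(\frac32\dot mF+m\dot F)$. Hence $[H,I]\in\mathcal E$ by (11).

Put $w=Gu$. Since $w\in\mathcal S_0$, the functions $Qw$, $\varrho^2w$ and $R_0w$ belong to $\mathcal S_0$. Therefore

$$0=\gamma\partial u=m\gamma\partial Lw=m\gamma\partial Hw .$$

Thus $Hw\in\mathcal S_0$, and $[H,G]u=-G[H,I]w$.

By (13), $[w]_s\lesssim\|u\|_s$. The first bracket in $\mathcal E$, applied to $w$, is bounded by $C[w]_s$ in the norm $\|\cdot\|_{s-1/3}$. The second bracket is bounded by $C[w]_s$ in the norm $\|\cdot\|_{s-1}$. Both are therefore covered by (15).

The remaining term equals $\partial f+\Psi^{-1}\partial^2w$, with $f=\Psi^{-1}\partial^2w$. We have $\|f\|_{s+1}\lesssim[w]_s$, and (18) gives $|\gamma f|_s\lesssim|\gamma u|_{s-1}+[w]_s$. Now (16) completes the proof. ∎

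**Lemma 4.** Let $B\in\Psi^0$ and $c_1\in\Psi^1$ be independent of $r$ and $\Theta$, and suppose that

$$\dot c_1-BmF\in\Psi^{4/3}.\tag{20}$$

Define

$$b_1=Bm,\qquad b_2=\big(\tfrac12\dot b_1-\tfrac14B\dot m+Bc_1\big)m,\qquad c_2=\tfrac12(c_1^2+b_1mF),$$

$$M_j=b_j\partial+c_j+\tfrac12\varrho\dot b_j,\qquad Z=M_1G+M_2G^2.$$

Then for $u\in\mathcal S$, with $C$ independent of $\Theta$,

$$\|Zu\|_0\le C\Theta^{-1/4}\|u\|_0,\qquad\|\varrho\partial Zu\|_0+\|Z\varrho^2\partial u\|_0\lesssim\|u\|_0,\tag{21}$$

$$|\gamma Zu|_0+|\gamma\partial Zu+B\gamma(u+Zu)|_{1/3}\lesssim\|u\|_0.\tag{22}$$

For $u\in\mathcal S_0$ we also have

$$\|[H,Z]u\|_0\lesssim\|u\|_0+|\gamma u|_{-1}.\tag{23}$$

**Proof.** Put $w_0=u$, $w_1=Gu$ and $w_2=G^2u$. By (13),

$$[w_1]_0+[w_2]_{4/3}\lesssim\|u\|_0.\tag{24}$$

Since $b_j\in\Psi^{j-1}$ and $c_j\in\Psi^j$, we have $\|M_jw\|_0\le C\{w\}_{j-1}$ and $\|\varrho\partial M_jw\|_0\lesssim[w]_{j-1}$. With (14), the first of these gives $\|Zu\|_0\le C\{Gu\}_0$. Now (21) follows from (14), (16) and (24).

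On the boundary $\gamma M_jw_j=c_j\gamma w_j$, and (18) gives

$$\gamma\partial M_jw_j=-b_jm^{-1}\gamma w_{j-1}+\big(\tfrac12\dot b_j-\tfrac14b_jm^{-1}\dot m+\Theta b_j\big)\gamma w_j.$$

By the definitions of $b_1$ and $b_2$,

$$\gamma\partial Zu+B\gamma(u+Zu)=\Theta b_1\gamma w_1+\Psi^2\gamma w_2.$$

Estimate (24) bounds $|\gamma w_1|_1$ and $|\gamma w_2|_{7/3}$, so (22) follows.

For (23), we first use (20) and (11). Modulo $\Psi^{7/3}$ they give

$$\dot c_2\equiv c_1b_1F+\tfrac12\dot b_1mF+\tfrac12b_1(\dot mF+m\dot F)\equiv\big(c_1b_1+\tfrac12\dot b_1m-\tfrac14b_1\dot m\big)F\equiv b_2F.$$

Thus $\dot c_j-b_jF\in\Psi^{j+1/3}$ for $j=1,2$.

Next work modulo $\Psi^{j-1}\partial^2+(\Psi^{j-1}+\varrho\Psi^j)\partial+\Psi^j+\varrho\Psi^{j+1}$. Formulas (7) and (10) give

$$[H,b_j\partial]\equiv\dot b_j\partial-b_jF,\qquad[H,c_j]\equiv\dot c_j,\qquad[H,\tfrac12\varrho\dot b_j]\equiv-\dot b_j\partial.$$

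Adding these, we find $\|[H,M_j]w\|_0\lesssim[w]_{j-1}$. Finally,

$$[H,Z]u=\sum_{j=1}^2[H,M_j]w_j+(M_1+M_2G)[H,G]u+M_2[H,G]w_1.$$

The sum is bounded by (24). The second term is bounded by (19) with $s=0$. The last is bounded by (19) with $s=1$, applied to $w_1$, and (24). ∎

**Proof of Theorem 1.** Let $B_0\in\Psi^0$ be self-adjoint with principal symbol $-\kappa^{-1/3}Xq$. By (8), the principal symbol of $\beta+B_0$ is nonnegative. The sharp Gårding inequality gives $\langle(\beta+B_0)g,g\rangle\ge-C_1|g|_{-1/2}^2$. Put

$$B=i\big(B_0+(C_1+1)\Lambda^{-2/3}\big).$$

Then

$$\langle\beta g,g\rangle+\operatorname{Im}\langle Bg,g\rangle\ge|g|_{-1/3}^2.\tag{25}$$

Let $c_1\in\Psi^1$ have principal symbol $2^{-2/3}|\xi|q$. The operators $\dot c_1$ and $iB_0mF$ have the same principal symbol $-i2^{1/3}|\xi|^2Xq$, and $\Lambda^{-2/3}mF\in\Psi^{4/3}$. So (20) holds.

Choose $\chi\in C_c^\infty([0,\varepsilon))$ equal to one near zero, and define on $D$

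$$\mathcal Tu=u+\chi Z\chi u.$$

By (21), we can fix $\Theta$ so that $\|\mathcal T-1\|\le1/2$ on $L_2(D)$.

Let $u\in Y$ be smooth, and put $\tilde u=\mathcal Tu$. We have

$$[H,\mathcal T]u=[H,\chi]Z\chi u+\chi[H,Z]\chi u+\chi Z[H,\chi]u.$$

The operator $[H,\chi]$ is $-2\chi'\partial$ plus a function, and it is supported away from $r=0$. Thus $[H,\chi]u=\varrho^2\partial f_1+f_2$ with $\|f_1\|_0+\|f_2\|_0\lesssim\|u\|$, where $\|\cdot\|$ is the norm of $L_2(D)$. Lemma 4 now gives

$$\|[H,\mathcal T]u\|\lesssim\|u\|+|\gamma\tilde u|_{-1},\qquad|\gamma\partial\tilde u+B\gamma\tilde u|_{1/3}\lesssim\|u\|.$$

Apply (6) to $\tilde u$ and use (25). We obtain

$$\operatorname{Im}(\mathcal THu,\mathcal Tu)_t\le-|\gamma\tilde u|_{-1/3}^2+C\|u\|\big(|\gamma\tilde u|_{-1/3}+\|u\|\big)\le C'\|u\|^2.\tag{26}$$

By density, the bound by $C'\|u\|^2$ holds for all $u\in Y$.

Hence $-iH(t)-C''$ is dissipative, for some $C''$, in the equivalent Hilbert norm $N_t(u)=(\mathcal Tu,\mathcal Tu)_t^{1/2}$. For real $z>C''$, the operator $z+iH(t):Y\to L_2(D)$ is injective. It is a compact perturbation of $i(1-\Delta)$, so it is also surjective. By the Lumer–Phillips theorem, $-iH(t)$ generates a semigroup with $N_t(e^{-isH(t)}u)\le e^{C''s}N_t(u)$.

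We have $G(t)-G(t')=G(t)(I(t')-I(t))G(t')$ and $\|(I(t')-I(t))w\|_s\lesssim|t-t'|[w]_s$. It follows that $\mathcal T$ is Lipschitz in $t$ in operator norm, and so $N_t\le e^{C|t-t'|}N_{t'}$.

We now use Kato's theorem (Kato, 1970; Pazy, 1983, Chapter 5). Generators with these two norm properties form a stable family. If a stable family has a common domain $Y$ and is strongly $C^1$ on it, then it has an evolution operator that is strongly continuous on the underlying space and on $Y$. For initial data in $Y$ and a continuous $Y$-valued right side, Duhamel's formula gives the unique strong solution.

This proves the assertion on strong solutions and, by density, existence and (9). The conjugate problem with reversed time also satisfies (8). It therefore has strong solutions for a dense set of final data. Inserting these in (4) proves uniqueness. ∎

## The Conjugate Problem and the Necessary Condition for Solvability

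Let $\dot C^\infty(\overline D)$ be the Fréchet space of smooth functions vanishing to infinite order on $\Gamma$. For $f=0$, such initial data satisfy all compatibility conditions.

**Theorem 2.** Let $f=0$ and $t_0\in[0,T)$. Suppose that, for some first integral $\lambda\ge0$ (for example $\lambda=1$),

$$\int_\Sigma\lambda\,\Phi(t_0,\cdot)\,d\mu<0.\tag{27}$$

Then the data $\varphi\in\dot C^\infty(\overline D)$ for which (1), (2) has a generalized solution on some interval $[t_0,t_1]$, $t_1>t_0$, form a set of the first Baire category.

We construct rapidly growing approximate solutions of the conjugate problem. In this section, $H$, $\vartheta$, $\beta$ and $\Phi$ from now on refer to that problem with time reversed. Thus (27) holds at $t_*=T-t_0$.

The first step is a reduction to an equation on $\Gamma$. It uses the Airy boundary layer of Babich and Buldyrev (1991), in an operator form similar to that of Sjöstrand and Zworski (1999).

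**Lemma 5.** There are smooth families $J(t):C^\infty(\Gamma)\to C^\infty(\overline D)\cap Y$ and $K(t)\in-\Delta_\Gamma+\Psi^{4/3}$ such that $Jg$ is supported in $r<\varepsilon$ and, for all $N,j\ge0$,

$$\|(HJ-JK-i\partial_tJ)g\|\le C_N|g|_{-N},\qquad J^*J-1\in\Psi^{-\infty},\tag{28}$$

$$\|Jg\|_{W_2^j(D)}\le C_j|g|_j,\qquad\|(\partial_tJ)g\|\le C|g|_0,\qquad\sup_r|(Jg)(r)|_0\le C|g|_{1/3}.\tag{29}$$

The adjoint is taken with respect to $(\cdot,\cdot)_t$. Moreover, $\operatorname{Im}K=(K-K^*)/2i$ belongs to $\Psi^{2/3}$. Its symbol is $-c_*|\xi|^{2/3}\Phi$ modulo order $1/3$, with a constant $c_*>0$.

**Proof.** Let $\mathcal P^j$ consist of the families $J(t,r)$, $r\ge0$, such that $r^k\partial_r^l\partial_t^{l'}J$ is bounded in the operators of order $j+2(l-k)/3$ on $\Gamma$, for all $k,l,l'$. Let $\zeta$ be a positive symbol equal to $(2\kappa|\xi|^2)^{1/3}$ for $|\xi|\ge1$, and fix a linear quantization.

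Modulo $\mathcal P^{j-1}$, the elements of $\mathcal P^j$ are the quantizations of functions $U(t,y,\xi,\zeta r)$. Here $U(t,y,\xi,z)$ is a symbol of order $j$ with values in the Schwartz space of the half-line $z\ge0$. If $\partial_zU=0$ at $z=0$, its quantization satisfies the Neumann condition exactly.

Let $\mathsf A=-\partial_z^2+z$ with the Neumann condition. Its first eigenvalue $z_1$ is simple, and its real normalized eigenfunction $e$ is a Schwartz function with $e(0)\ne0$. The inverse of $\mathsf A-z_1$ acts continuously on the Schwartz functions orthogonal to $e$.

Write $\mathcal R(J,K)=HJ-JK-i\partial_tJ$. Suppose that $K-R_0$ has symbol $z_1\zeta^2$ modulo order one, and that $J\in\mathcal P^j$ has symbol $U$. By (7), the terms $[R_0,J]$, $\partial_tJ$ and $(L+\partial^2-rF)J$ belong to $\mathcal P^{j+1}$. Hence $\mathcal R(J,K)$ has symbol $\zeta^2(\mathsf A-z_1)U$ modulo $\mathcal P^{j+1}$.

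Start with such a $K$ and with $U=\zeta^{1/2}e$. Then $J\in\mathcal P^{1/3}$ and $\mathcal R\in\mathcal P^{4/3}$. Suppose inductively that $\mathcal R\in\mathcal P^j$, $j\le4/3$, has symbol $V$, and put $V_0=\int_0^\infty Ve\,dz$. Add to $K$ the operator with symbol $\zeta^{-1/2}V_0$. Add to $J$ the operator with symbol

$$\zeta^{-2}(\mathsf A-z_1)^{-1}(V_0e-V).$$

These corrections have orders $j-1/3$ and $j-4/3$, and the new remainder lies in $\mathcal P^{j-1/3}$. Asymptotic summation with cutoffs in $\xi$ preserves the Neumann condition and gives $\mathcal R\in\mathcal P^{-\infty}$. Multiplication by $\chi(r)$ changes $J$ only by an element of $\mathcal P^{-\infty}$, so we may regard $Jg$ as a function on $D$.

For families $J_1\in\mathcal P^{j_1}$ and $J_2\in\mathcal P^{j_2}$ supported in $r<\varepsilon$, integration of the symbols in $r$ gives $J_1^*J_2\in\Psi^{j_1+j_2-2/3}$. Together with $J\in\mathcal P^{1/3}$, this implies (29). It also gives $J^*J\in1+\Psi^{-1/3}$, since the density of $(\cdot,\cdot)_t$ is $1+O(r)$.

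The binomial series yields a self-adjoint $E\in1+\Psi^{-1/3}$ with $EJ^*JE-1\in\Psi^{-\infty}$. Replace $J$ by $JE$ and $K$ by $E^{-1}(KE-i\partial_tE)$, where $E^{-1}$ is a parametrix. This gives (28) and preserves the other properties.

It follows that $K-J^*HJ\in\Psi^0$. By (6), $\operatorname{Im}K=-(\gamma J)^*\beta\,\gamma J+\Psi^0$. This proves the last assertion, with $c_*=2^{1/3}e(0)^2$. ∎

Growth takes place over many circuits of the boundary, during which a single wave packet may spread. We therefore follow the volume of a whole subspace. Sjöstrand (2000) used related averaging and determinant arguments for damped waves.

**Lemma 6.** There are $c_0,C_0>0$ with the following property. Fix any $\tau>0$ and put $\delta=\tau h^{2/3}\log(1/h)$. For all sufficiently small $h>0$, there is a smooth function $g$ on $\Gamma\times[t_*-\delta,t_*]$ such that

$$|g(t_*)|_0=1,\qquad|g(t_*-\delta)|_0\le h^{c_0\tau},\qquad|g(t)|_0\le h^{-C_0\tau},\tag{30}$$

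$$|(i\partial_t-K)g|_0=O(h^\infty),\qquad|g(t)|_j\le C_jh^{-j}|g(t)|_0\quad(j\in\mathbb Z).\tag{31}$$

For $j\ge0$, the constants $C_j$ are independent of $\tau$.

**Proof.** Put $d=n-1$ and $k=-c_*|\xi|^{2/3}\Phi(t_*,\cdot)$. Extend $\lambda$ homogeneously of degree zero, and multiply it by a nonzero nonnegative smooth function of $|\xi|$ supported in $(1,2)$. The result $\lambda_0$ is invariant under the geodesic flow, and $\int\lambda_0k\,dy\,d\xi>0$ by (27). Integrating over the superlevel sets of $\lambda_0$, we find $c>0$ such that

$$\int_{\mathcal O}k\,dy\,d\xi>0,\qquad\mathcal O=\{\lambda_0>c\}.$$

Let $\varepsilon_1>0$ be small. Choose smooth functions $\theta_0,\theta_1,\dots$ and $\theta$ of $\lambda_0$, supported in $\mathcal O$ and with values in $[0,1]$, such that:

- $\theta_0=1$ on $\mathcal O$ outside a set of volume at most $\varepsilon_1$;
- $\theta_{j+1}=1$ and $\theta=1$ near the support of $\theta_j$, for every $j$.

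Let $A_j$ and $A$ be their self-adjoint semiclassical quantizations. Let $\Pi$ be the spectral projector of $-\Delta_\Gamma$ onto $[0,9h^{-2}]$. Its rank is $O(h^{-d})$. Put $K_h=\Pi K\Pi$. Then $\|\operatorname{Im}K_h\|\le C_0h^{-2/3}$, so the propagator of $i\partial_tg=K_hg$ satisfies

$$\|U(t,s)\|\le e^{C_0h^{-2/3}|t-s|}\le h^{-C_0\tau}\qquad(|t-s|\le\delta).\tag{32}$$

Let $\mathcal V$ be the span of the eigenvectors of $\Pi A_0\Pi$ with eigenvalues at least $1/2$. We have $\Pi A_0\Pi=A_0+O(h^\infty)$ and $\|A_0\|\le1+o(1)$. Taking the trace of the polynomial $x^2(2x-1)$ of $\Pi A_0\Pi$ gives

$$\dim\mathcal V\ge(2\pi h)^{-d}\big(|\mathcal O|-2\varepsilon_1-o(1)\big).\tag{33}$$

Put $s=t_*-\delta$, and let $\Pi_t$ be the orthogonal projector onto $U(t,s)\mathcal V$. We claim that

$$\|(1-A)\Pi_t\|=O(h^\infty),\qquad s\le t\le t_*.\tag{34}$$

Since $\theta_j$ is invariant, $\|[\Delta_\Gamma,A_j]\|=O(1)$. Since $K+\Delta_\Gamma$ has order $4/3$, it follows that

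$$\|[K_h,A_{j+1}]\|=O(h^{-1/3}),\qquad\|[K_h,A_{j+1}]A_j\|=O(h^\infty).$$

Take a unit vector $g_0\in\mathcal V$, and put $g(t)=U(t,s)g_0$. We can write $g_0=\Pi A_0g_1$ with $|g_1|_0\le2$, so $(1-A_{j+1})g_0=O(h^\infty)$. Moreover,

$$(i\partial_t-K_h)(1-A_{j+1})g=[K_h,A_{j+1}]g.$$

Put $e_j=\sup_te^{-C_0h^{-2/3}(t-s)}|(1-A_j)g(t)|_0$. Duhamel's formula gives

$$e_{j+1}\le C_jh^{-1/3}\delta\,e_j+O(h^\infty).$$

As $e_0=O(1)$, we get $e_j=O(h^{j/4})$ for every $j$. Since $(1-A)A_j=O(h^\infty)$, estimate (32) now gives (34).

By (33) and (34), in the Hilbert–Schmidt norm,

$$\|\Pi_t-A\|_{HS}^2=\operatorname{tr}A^2-\dim\mathcal V+O(h^\infty)\le(2\pi h)^{-d}(2\varepsilon_1+o(1)).$$

Also $\|\operatorname{Im}K_h\|_{HS}\le Ch^{-2/3-d/2}$. Comparing with the trace of $A\operatorname{Im}K_h$, we obtain, uniformly for $s\le t\le t_*$,

$$\operatorname{tr}(\Pi_t\operatorname{Im}K_h)\ge(2\pi h)^{-d}h^{-2/3}\Big(\int_{\mathcal O}k\,dy\,d\xi-C\varepsilon_1^{1/2}-o(1)\Big).$$

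Here $C$ is independent of $\varepsilon_1$ and $\tau$. Fix $\varepsilon_1$ small. For small $h$, the right side is then at least $c_0h^{-2/3}\dim\mathcal V$, with $c_0>0$ independent of $\tau$.

By Liouville's formula, the left side is the logarithmic derivative of the product of the singular values of $U(t,s)|_{\mathcal V}$. Therefore $\|U(t_*,s)|_{\mathcal V}\|\ge h^{-c_0\tau}$. Choose a maximizing vector and normalize the corresponding solution $g$ at $t_*$. Together with (32), this gives (30).

The bounds for $|g|_j$ follow from $g=\Pi g$ when $j\ge0$, and from (34) when $j<0$. Finally,

$$(i\partial_t-K)g=-(1-\Pi)KAg-(1-\Pi)K(1-A)g.$$

The first term is $O(h^\infty)$ because $\theta$ is supported in $|\xi|<2$. The second is $O(h^\infty)$ by (34) and interpolation between $|\cdot|_0$ and $|\cdot|_4$. ∎

**Proof of Theorem 2.** We use the uniform boundedness principle, as in the classical argument of Lax (1957). Put

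$$\eta_h(t)=(e^\vartheta Jg)(T-t),\qquad t_0\le t\le t_0+\delta .$$

This function satisfies the boundary condition in (3). By Lemmas 5 and 6,

$$\sup_t\|P'\eta_h\|=O(h^\infty),\qquad\|\eta_h(t_0)\|\to1,\qquad\|\eta_h(t_0+\delta)\|\le Ch^{c_0\tau},\tag{35}$$

with $C$ independent of $\tau$.

Define $\ell_h(\varphi)=\int_D\varphi\,\eta_h(t_0)\,dx$. Let $\chi_1$ be a smooth function with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put $\varphi_h=\chi_1(r/h)\overline{\eta_h(t_0)}$. By (29), the integral of $|\eta_h(t_0)|^2$ over $r<2h$ is $O(h^{1/3})$. Hence, for small $h$,

$$\varphi_h\in C_c^\infty(D),\qquad\ell_h(\varphi_h)\ge\tfrac12,\qquad\|\varphi_h\|_{W_2^j(D)}\le C_jh^{-j},\tag{36}$$

with $C_j$ independent of $\tau$.

For each integer $N\ge1$ take $\tau=N/c_0$. Choose $h=h_N\le1/N$ so small that (36) holds, $\delta\le1/N$, and $\sup_t\|P'\eta_h\|\le h^N$. Let $\ell^{(N)}=h_N^{-N}\ell_{h_N}$ be the corresponding functional.

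If $\varphi$ has a generalized solution on some interval, then (4) and (35) show that the sequence $\ell^{(N)}(\varphi)$ is bounded. Suppose that such data form a set of the second category. The Banach–Steinhaus theorem then gives $j$ and $C$ with $|\ell^{(N)}(\varphi)|\le C\|\varphi\|_{W_2^j(D)}$ for all $N$ and all $\varphi\in\dot C^\infty(\overline D)$. By (36), $h_N^{-N}\le C'h_N^{-j}$ for all $N$, which is false. ∎

## The Solvability Criterion and the Nonlinear Problem

We call problem (1), (2) *well posed* if the conclusion of Theorem 1 holds. Define the mean along a geodesic by

$$\overline\Phi(t,z)=\lim_{l\to\infty}\frac1l\int_0^l\Phi(t,e^{sX}z)\,ds,\qquad z\in\Sigma.$$

**Theorem 3.** Suppose that one of the following holds:

(a) $n=2$;

(b) $D$ is a ball, or more generally the geodesic flow of $\Gamma$ is periodic;

(c) $n=3$, and both $D$ and $\beta$ are invariant under the rotations about an axis.

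Then $\overline\Phi$ exists, and the problem is well posed if and only if $\overline\Phi\ge0$ on $[0,T]\times\Sigma$. Otherwise the conclusion of Theorem 2 holds for some $t_0\in[0,T)$. In case (a) the condition is

$$\oint_\Gamma\big(a_1\cdot\nu-2\operatorname{Im}\sigma\big)\kappa^{1/3}\,ds\ge0,\qquad0\le t\le T.\tag{37}$$

**Proof.** We first show that there is a positive first integral $l$ such that $s\mapsto\Phi(t,e^{sX}z)$ has period $l(z)$. In cases (a) and (b) we can take $l$ constant.

In case (c), the rotations act freely on $\Sigma$, and the quotient is a closed surface. The function $\Phi$ descends to this surface. The reduced flow is Hamiltonian for the reduced Liouville form, and its Hamiltonian is the Clairaut integral.

The only critical points are the equator with its two orientations. They are nondegenerate extrema, because the curvature is positive. All other orbits are regular level circles, and their period is smooth. Near each extremum, the isochore Morse lemma gives area preserving coordinates in which the Hamiltonian is a smooth function of $x_1^2+x_2^2$ with nonzero derivative (Colin de Verdière & Vey, 1979). The period therefore extends smoothly and positively to both critical points, and we take it as $l$.

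In all three cases $\overline\Phi$ is thus smooth and invariant. The smooth function

$$q(t,z)=-\frac1{l(z)}\int_0^{l(z)}(l(z)-s)\,\Phi(t,e^{sX}z)\,ds\tag{38}$$

satisfies $Xq=\Phi-\overline\Phi$. If $\overline\Phi\ge0$, Theorem 1 applies.

Otherwise, by continuity, $\overline\Phi(t_0,\cdot)$ takes a negative value for some $t_0<T$. Compose it with a smooth function that is positive on $(-\infty,0)$ and zero elsewhere. This gives a first integral $\lambda\ge0$ with

$$\int_\Sigma\lambda\,\Phi(t_0,\cdot)\,d\mu=\int_\Sigma\lambda\,\overline\Phi(t_0,\cdot)\,d\mu<0,$$

and Theorem 2 applies. ∎

Formula (38) with a constant $l$ can be used in any strictly convex domain. It shows that (8) holds whenever the integral of $\Phi$ over every geodesic segment of one fixed length is nonnegative at all times.

We now return to the nonlinear second boundary value problem of Salmanov (2025), with zero right side:

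$$P\psi+a_2|\psi|^2\psi=0,\qquad\psi(\cdot,t_0)=\varphi,\qquad\partial_\nu\psi|_\Gamma=0.\tag{39}$$

**Theorem 4.** Let $n\in\{2,3\}$, $\sigma=0$, $a_2\in\mathbb C$ and $t_0\in[0,T)$.

(i) If (8) holds, then for every $\varphi\in Y$ there is $t_1>t_0$ such that (39) has a unique solution in $\mathcal B[t_0,t_1]$.

(ii) If (27) holds, the data $\varphi\in Y$ for which (39) has a solution in some $\mathcal B[t_0,t_1]$ form a set of the first category in $Y$.

In the cases of Theorem 3, problem (39) is therefore locally solvable for all $t_0$ and all $\varphi\in Y$ if and only if $\overline\Phi\ge0$.

**Proof.** For $n\le3$, the space $Y$ is closed under multiplication and conjugation, and $\psi\mapsto|\psi|^2\psi$ is Lipschitz on its bounded sets. Under (8), the evolution operator is strongly continuous on $Y$. Part (i) follows by applying the contraction principle to Duhamel's formula.

For (ii), we use the functions $\eta_h$ from the proof of Theorem 2. We claim that

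$$\Big|\int_Dw\,\eta_h(t)\,dx\Big|\le Ch^2\|w\|_{W_2^2(D)}\,|g(T-t)|_0,\qquad w\in Y.\tag{40}$$

Put $g_1=K^{-1}g$, where $K^{-1}$ is a parametrix. By (31), $|g_1|_0\le Ch^2|g|_0$. By (28) and (29), $\|Jg-HJg_1\|\le Ch^2|g|_0$. The function $e^\vartheta Jg_1$ satisfies the conjugate boundary condition. Hence the derivatives in $\int_Dw\,e^\vartheta HJg_1\,dx$ can be transferred to $w$ without boundary terms. This proves (40).

A solution of (39) satisfies (4) with $f=-a_2|\psi|^2\psi\in C([t_0,t_1];Y)$. Take $\tau=1/(3C_0)$. From (30), (35) and (40),

$$|\ell_h(\varphi)|\le C_\psi\big(h^{2+c_0\tau}+\delta h^{2-1/3}\big)=O(h^{2+c}),\qquad c=\min\big(c_0\tau,\tfrac14\big).$$

By (36), the norms of the functionals $h^{-2-c}\ell_h$ on $Y$ tend to infinity as $h\to0$. The Banach–Steinhaus theorem proves (ii). The last assertion follows from the proof of Theorem 3. ∎

**Example 1.** Let $D$ be the unit ball in $\mathbb R^3$, and let $\sigma=0$. For a constant field $a_1$, the flux is odd and has mean zero on every great circle. The problem is well posed, although the field enters through a whole hemisphere. For the solenoidal field $a_1=(x_1,x_2,-2x_3)$, the mean of $a_1\cdot\nu$ is $1$ on the equator and $-1/2$ on a meridian. The problem is ill posed for both $a_1$ and $-a_1$.

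**Example 2.** Let $n=2$, $\sigma=0$ and $a_1=b(-x_2,x_1)$. This is the gradient term of a uniform magnetic field. If $w(\theta)$ is the support function of $D$, the integral in (37) equals

$$-b\int_0^{2\pi}w'(w+w'')^{2/3}d\theta .$$

It vanishes for a centred ellipse, so the problem is then well posed for every $b$. For $w=1+\epsilon(\cos2\theta+\sin4\theta)$, Taylor expansion gives $-b\,(8\pi\epsilon^3+O(\epsilon^4))$. For small $\epsilon>0$, the problem in this domain is well posed exactly when $b\le0$.

**Example 3.** Let $n=2$, $a_1=0$ and $v=0$, and let $\sigma$ be independent of time. Apply Theorem 3 to $\sigma$ and to $\bar\sigma$. It shows that $i\Delta$ with the boundary condition (2) generates a strongly continuous group on $L_2(D)$ if and only if $\oint_\Gamma(\operatorname{Im}\sigma)\kappa^{1/3}ds=0$.

## Conclusion

For smooth coefficients in a smooth strictly convex domain, the requirement that $a_1$ vanish on the boundary can be replaced by the averaged condition (8). For plane domains, balls and axially symmetric three-dimensional problems, this condition is also necessary for well-posedness. In these cases the criterion involves neither the complex potential nor the tangential part of $a_1$. For $n=2,3$ it also decides local solvability of the cubic Neumann problem, and no amount of cubic dissipation restores strong solvability when it fails.

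## Recommendations

Two questions remain open here. For a general strictly convex domain with $n\ge3$, we do not decide the cases in which neither (8) nor (27) holds. For the cubic equation, Theorem 4 is local in time. Global solvability under (8) with a dissipative coefficient $a_2$ would be the next step towards optimal control problems with inflow.
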